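# THE CRITICAL OBSERVATION TIME FOR STOCHASTIC DIFFERENTIAL EQUATIONS WITH RANDOM EFFECTS AND UNBOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe on $[0,T]$ the paths of $N$ independent diffusions whose drift depends linearly on a random effect. We ask how large $T$ must be for the density of the effect, of Sobolev regularity $a$, to be estimated at the rate $N^{-2a/(2a+1)}$ of direct observation. The noise level $\rho$ of a subject may depend on its effect and only satisfies $\mathbb E\Phi(\rho^2)\le M$, where $\Phi$ grows regularly, between a power and an exponential. We treat mean-reverting models with a diffusion coefficient of unbounded concave growth, models with a random noise scale, and the Ornstein–Uhlenbeck model with a multiplicative effect. In each of them we find the minimax $L^2$-risk up to constants when $T$ is at least a power of $N$, and we attain it adaptively. The direct rate is attainable if and only if
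$$T\gtrsim N^{2/(2a+1)}\,\Phi^{-1}(\sqrt N)/\log N .$$
Under the second moment condition proposed by Comte, Genon-Catalot and Samson, the horizon required for their kernel estimator is thus optimal up to a factor $\log N$, and no estimator achieves their deconvolution rates.

**Keywords and phrases:** Diffusion process, random effects, minimax lower bound, deconvolution, adaptive estimation.

**AMS Classification.** 62G07, 62M05, 62C20.

**Running title:** Critical observation time for mixed SDEs.

## 1. Introduction

In a stochastic differential equation (SDE) with random effects, each subject has its own parameter, which its path reveals with an error. The population distribution can be estimated as well as if the parameters were observed, provided that the paths are long enough. We study how long they must be in the model

$$dX_j(t)=\big(b_0(X_j(t))+\phi_jb_1(X_j(t))\big)dt+\sigma(X_j(t),\psi_j)dW_j(t),\quad X_j(0)=x_0,\quad j=1,\dots,N. \tag{1}$$

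The $W_j$ are independent Brownian motions, and the pairs $(\phi_j,\psi_j)$ are i.i.d. and independent of them. The variable $\psi_j$ may be absent; if present, it may depend on $\phi_j$. The functions $b_0,b_1,\sigma$ are known, the paths are observed on $[0,T]$, and the target is the density $f$ of $\phi_j$. For $f$ of regularity $a$, we call $N^{-2a/(2a+1)}$ the *direct rate*.

Comte, Genon-Catalot and Samson (2013), hereafter CGS, introduced this problem. In the multiplicative model ($b_0=0$), with $b_1^2/\sigma^2$ bounded above and below, their kernel estimator has the direct rate when $T\ge N^{(2a+3)/(2a+1)}$. In the additive model ($b_1=1$) with bounded $\sigma$, their condition is

$$T\ge N^{(2a+5)/(4a+2)}, \tag{2}$$

whereas the risk bound of their deconvolution estimator only requires $T\ge N^{2/(2a+1)}$. Their Remark 1 states that, in the additive model, boundedness of $\sigma$ can be relaxed to

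$$\sup_{t\ge0}\mathbb E\,\sigma^2(X_j(t),\psi_j)\le\sigma_1^2. \tag{3}$$

Condition (2) comes from a Taylor remainder, so it may look like a defect of the kernel method. We prove that under (3) it is necessary for every method, up to a factor $\log N$.

More generally, in three families of models with unbounded noise, we determine the order of the shortest horizon that allows the direct rate. It is $N^{2/(2a+1)}/\log N$ times the largest noise variance that the moment condition allows for a fraction $N^{-1/2}$ of the population. Within our scale of moment conditions, the horizon $N^{2/(2a+1)}$ suffices exactly when the condition makes the noise level sub-Gaussian.

Since CGS, upper bounds have been obtained for Ornstein–Uhlenbeck models (Dion, 2016), bivariate effects (Dion and Genon-Catalot, 2016) and fractional noise (El Omari *et al.*, 2019, Chebli *et al.*, 2024); see Delattre (2020) for a review. To our knowledge, these works do not show that their conditions on $T$ are necessary. The closest minimax results concern binomial mixtures (Lee and Kennedy, 2026) and Poisson mixtures on a compact interval (Fathallah, 2026, for $a=2$). There the threshold is $N^{2/(2a+1)}$. Lee and Kennedy, like Delaigle and Meister (2008) in deconvolution, allow unequal precisions, but the latent law is the same at every precision. One may then discard the noisy subjects without bias, which is impossible here. Jochmans and Weidner (2024) allow the precision to depend on the latent variable, and study bias corrections for the distribution function.

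In Section 2, we build an estimator and bound its risk without any boundedness assumption (Theorem 1). Section 3 gives the minimax rate (Theorem 2), the critical horizon and the consequences for (3). In Section 4, we check the assumptions in the three families of models. Section 5 contains concluding remarks and Section 6 the proofs.

## 2. Estimation at a prescribed information level

### 2.1. Notation and assumptions

Throughout, we assume:

**(H1)** The functions $b_0,b_1$ are Lipschitz. The function $\sigma$ is measurable, positive, and Lipschitz in $x$ for each $\psi$.

The quadratic variation of $X_j$ reveals $\sigma_j(t):=\sigma(X_j(t),\psi_j)$. Hence we observe

$$U_j(t)=\int_0^t\frac{b_1(X_j(s))}{\sigma_j^2(s)}\big(dX_j(s)-b_0(X_j(s))ds\big),\qquad V_j(t)=\int_0^t\frac{b_1^2(X_j(s))}{\sigma_j^2(s)}ds .$$

The process $U_j-\phi_jV_j$ is a continuous local martingale with bracket $V_j$, which is the observed information on $\phi_j$. The information in the two halves of the path is denoted by
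$$V_j^{(1)}=V_j(T/2),\qquad V_j^{(2)}=V_j(T)-V_j(T/2).$$

We write $g^*(u)=\int e^{iux}g(x)dx$. The norms of $L^2(\mathbb R)$ and $L^2(I)$ are $\|\cdot\|$ and $\|\cdot\|_I$. For $a>0$, let $\|g\|_{(a)}^2=\int(1+u^2)^a|g^*(u)|^2du$, and let $\mathcal C(a,L)$ be the set of densities with $\|f\|_{(a)}^2\le L$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$, on $T$, or on the law within the class considered.

Let $\Phi$ be an increasing bijection of $[1,\infty)$, with inverse $Q$. We call $\Phi$ *admissible* if, for some constant $C$,

$$Q(2y)\le CQ(y),\qquad \frac{Q(y)}{1+\log y}\le C\frac{Q(z)}{1+\log z}\qquad(1\le y\le z). \tag{4}$$

Examples are $x^p$ for $p>0$, $\exp(\log^2x)$, and $\exp(x^r-1)$ for $0<r\le1$. For $t\ge1$, define $\mu(t)\ge1$ by

$$\mu(t)^2\,Q\big(\mu(t)^{a+1/2}\big)=t. \tag{5}$$

### 2.2. The estimator

For $0<v\le V_j^{(2)}$, let $\tau_j(v)$ be the first time at which $V_j(t)-V_j(T/2)=v$, and set
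$$A_j(v)=\big(U_j(\tau_j(v))-U_j(T/2)\big)/v .$$
This is the classical sequential maximum likelihood estimator (Liptser and Shiryaev, 2001, Chapter 17). If the level $v$ were always reached, its error would be exactly $\mathcal N(0,1/v)$.

We choose the level from the first half of the path. A *forecast* is a statistic $S_j\in[0,\infty]$ computed from $(X_j(t),t\le T/2)$ by the same rule for all $j$. It is meant to be a lower estimate of $V_j^{(2)}$, but the choice $S_j=\infty$ is allowed.

Let $N\ge3$, $\ell=1+\frac14\log N$ and $\mathcal D=\{1,2,4,\dots\}\cap[1,N]$. Put $I_1=[0,1)$ and $I_m=[m/2,m)$ for the other $m\in\mathcal D$. For a given $m\in\mathcal D$, let $v_j=m^2\wedge S_j$.

- Subject $j$ is *retained* if $S_j\ge m^2/\ell$.
- It is *used* if it is retained and $V_j^{(2)}\ge v_j$.
- Its weight is $w_j=e^{m^2/v_j}$ if it is retained, and $w_j=1$ otherwise.

Define

$$\Psi_m(u)=\frac1N\sum_{j\text{ used}}e^{iuA_j(v_j)+u^2/(2v_j)},\qquad
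\lambda_m=\frac{|I_m|^{1/2}}N\Big[\sum_{j\text{ not used}}w_j+8\Big(\sum_{j=1}^Nw_j^2\Big)^{1/2}\Big].$$

The estimator $\hat f$ is the real function whose Fourier transform on $[0,\infty)$ is

$$\hat f^*(u)=\sum_{m\in\mathcal D}\Big(1-\frac{\lambda_m}{\|\Psi_m\|_{I_m}}\Big)_+\Psi_m(u)\mathbf 1_{I_m}(u). \tag{6}$$

The idea of tying the cutoff $m$ to a noise variance $1/m^2$ comes from CGS. Subjects with little information are also discarded in Dion and Genon-Catalot (2016), and block shrinkage is classical (Cai, 1999, Rigollet, 2006). Here the first sum in $\lambda_m$ is an observable bound on the error caused by the missing subjects.

**Theorem 1.** *Assume* (H1) *and $f\in L^2(\mathbb R)$. For any forecast, set*
$$\bar w(m)=\exp\{\ell\wedge(1+m^2/S_1)\},\qquad d(m)=\mathbb P(S_1<m^2/\ell)+\mathbb E\big[\bar w(m)\mathbf 1_{\{V_1^{(2)}<m^2\wedge S_1\}}\big].$$
*Then, for all $N\ge3$ and $T>0$, with a numerical constant $C$,*
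$$\mathbb E\|\hat f-f\|^2\le C\min_{m\in\mathcal D}\Big\{\int_{|u|\ge m}|f^*(u)|^2du+\frac mN\mathbb E\,\bar w(m)^2+m\,d(m)^2\Big\}+C(1+\|f\|^2)\frac{\log^3N}N .$$

### 2.3. A bound valid in every model

When $S_j=\infty$, we have $\bar w(m)=e$ and $d(m)=e\,\mathbb P(V_1^{(2)}<m^2)$.

**Corollary 1.** *Assume* (H1), *$f\in\mathcal C(a,L)$ and $T\ge1$, and take $S_j=\infty$.*

*(i) If $\sigma^2/b_1^2$ is bounded, then $\mathbb E\|\hat f-f\|^2\lesssim N^{-2a/(2a+1)}+T^{-a}$.*

*(ii) If $\Phi$ is admissible and $\sup_t\mathbb E\,\Phi\big(1\vee\sigma_1^2(t)/b_1^2(X_1(t))\big)\le M$, then*
$$\mathbb E\|\hat f-f\|^2\lesssim N^{-2a/(2a+1)}+\mu(T)^{-2a}.$$

For positive $\sigma$, part (i) removes the logarithmic loss in the adaptive Sobolev rate of Theorem 2 of CGS. The next section shows that, in general, (ii) cannot be improved beyond replacing $T$ by $T\log N$.

## 3. Minimax rate and critical horizon

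### 3.1. Models with an unbounded noise level

We now assume that each subject has a noise level $\rho$, in the sense that its information grows like $T/\rho^2$, and that this level can be large.

**(H2)** There are a measurable function $\rho=\rho(\varphi,\psi)\ge1$ and a constant $K\ge1$ with the following property. For all $(\varphi,\psi)$ and $T\ge1$, given $(\phi_1,\psi_1)=(\varphi,\psi)$, with probability at least $1-Ke^{-T/K}$,
$$V_1(T)\wedge T\le K\Big(1+\frac T{\rho^2}\Big)\qquad\text{and}\qquad V_1^{(1)}\wedge V_1^{(2)}\ge\frac T{K\rho^2}. \tag{7}$$

**(H3)** For some $\psi^0$, the function $\rho(\cdot,\psi^0)$ is bounded on $[0,1]$. For each large $R$, there are $x_R,\psi^R$ such that $R/2\le\rho(\varphi,\psi^R)\le R$ whenever $|\varphi-x_R|\le1/2$.

These assumptions hold in the following models (Proposition 2).

**Model I. Mean reversion with an unbounded diffusion coefficient.**
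$$dX_j=(\phi_j+b(X_j))dt+\sigma(X_j)dW_j .$$
Here $b,\sigma$ are Lipschitz and $xb(x)\le C-\kappa x^2$ for some $C,\kappa>0$. The ratio $\sigma(x)/s(|x|)$ lies between two positive constants, where $s:[0,\infty)\to[1,\infty)$ is continuous, concave, nondecreasing and unbounded. The noise level is $\rho=s(|\varphi|)$. The growth of $s$ may be arbitrarily slow.

**Model II. Random noise scale.** Here $dX_j=(\phi_j+b(X_j))dt+\psi_jdW_j$, with $b$ Lipschitz and $\psi_j>0$. The noise level is $\rho=1\vee\psi$.

**Model III. Ornstein–Uhlenbeck process with a multiplicative effect.** Here $dX_j=\phi_jX_jdt+dW_j$ and $\rho^2=1+\max(-\varphi,0)$. CGS simulate this model, but their risk bounds do not cover it.

### 3.2. Main result

Let $\mathcal F=\mathcal F(a,L,\Phi,M)$ be the set of laws of $(\phi_1,\psi_1)$ such that
$$f\in\mathcal C(a,L),\qquad\mathbb E\,\Phi\big(\rho^2(\phi_1,\psi_1)\big)\le M .$$
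Let $\mathcal R_{N,T}=\inf_{\tilde f}\sup_{\mathcal F}\mathbb E\|\tilde f-f\|^2$, where the infimum is over all estimators based on the $N$ paths.

Fix a $C^\infty$ density $f_0$ supported in $[0,1]$ and positive on $(0,1)$. To exclude degenerate classes, we require
$$L>\|f_0\|_{(a)}^2,\qquad M>\sup_{0\le\varphi\le1}\Phi\big(\rho^2(\varphi,\psi^0)\big). \tag{8}$$

**Theorem 2.** *Assume* (H1)–(H3). *Let $a,\varepsilon>0$, let $\Phi$ be admissible and let (8) hold. For all large $N$, uniformly in $T\ge N^\varepsilon$,*
$$\mathcal R_{N,T}\asymp N^{-2a/(2a+1)}+\mu(T\log N)^{-2a}.$$
*The upper bound is attained by (6) with the forecast*
$$S_j=K^{-2}\big((V_j^{(1)}\wedge T)-K\big)_+ . \tag{9}$$
*This estimator does not depend on $a,L,\Phi,M$ or $\varepsilon$. In Model II, the lower bound holds even for densities supported in $[0,1]$.*

**Corollary 2.** *Under the assumptions of Theorem 2, set*
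$$T^*(N)=N^{2/(2a+1)}\,\frac{\Phi^{-1}(\sqrt N)}{\log N}.$$
*For any sequence $T(N)\ge1$, we have $\mathcal R_{N,T(N)}=O(N^{-2a/(2a+1)})$ if and only if $\liminf T(N)/T^*(N)>0$.*

The two main scales of moment conditions give the following orders.

| $\Phi(x)$ | $\mathcal R_{N,T}$ for $T\ge N^\varepsilon$ | $T^*(N)$ |
|---|---|---|
| $x^p$, $p>0$ | $N^{-\frac{2a}{2a+1}}+(T\log N)^{-\frac{4pa}{2a+1+4p}}$ | $N^{\frac2{2a+1}+\frac1{2p}}/\log N$ |
| $e^{x^r-1}$, $0<r\le1$ | $N^{-\frac{2a}{2a+1}}+T^{-a}(\log N)^{a(1-r)/r}$ | $N^{\frac2{2a+1}}(\log N)^{(1-r)/r}$ |

The three horizons of CGS all appear in this table. Up to the factor $\log N$, their multiplicative and additive kernel conditions are the cases $p=1/2$ and $p=1$. Their deconvolution condition is the case $r=1$. Moreover, $T^*(N)=O(N^{2/(2a+1)})$ holds if and only if $Q(y)=O(1+\log y)$, that is, if and only if $\Phi$ grows exponentially.

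The formula has a simple explanation. A group of subjects of mass $m^{-a-1/2}$ can carry an oscillation of $f$ of width $1/m$ and squared norm $m^{-2a}$. The moment condition allows this group a noise variance $Q(m^{a+1/2})$. The oscillation is then invisible when $m^2Q(m^{a+1/2})$ is large compared with $T\log N$. At the direct resolution $m=N^{1/(2a+1)}$, the group has mass $N^{-1/2}$. This construction combines the high-frequency alternatives of deconvolution (Carroll and Hall, 1988, Fan, 1991) with the narrow peaks used for contaminated samples (Liu and Gao, 2019).

The obstruction is also present for a law that does not change with $N$.

**Proposition 1.** *Under the assumptions of Theorem 2, let $T(N)\ge N^\varepsilon$ and $0<\delta_N\to0$. For every sequence of estimators $\tilde f_N$, there is a law in $\mathcal F$ such that*
$$\limsup_{N\to\infty}\ \delta_N^{-1}\,\mu(T(N)\log N)^{2a}\;\mathbb E\|\tilde f_N-f\|^2=\infty .$$

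### 3.3. The second moment condition

The following example has Lipschitz coefficients and no random effect in the diffusion coefficient.

**Corollary 3.** *Consider $dX_j=(\phi_j-X_j)dt+(1+X_j^2)^{1/2}dW_j$. Let $\mathcal G$ be the set of $f\in\mathcal C(a,L)$ for which (3) holds, where $L$ and the bound in (3) are large enough.*

*(i) For large $N$ and $T\ge N^\varepsilon$, the minimax risk over $\mathcal G$ has order*
$$N^{-2a/(2a+1)}+(T\log N)^{-4a/(2a+5)}.$$
*The direct rate is attainable if and only if $T\gtrsim N^{(2a+5)/(4a+2)}/\log N$.*

*(ii) Let $T=N^\gamma$ with $0<\gamma<(2a+5)/(4a+2)$. For every sequence of estimators, there is a fixed $f\in\mathcal G$ with*
$$\limsup_{N\to\infty}\,(N/\log N)^{2a/(2a+1)}\,\mathbb E\|\tilde f_N-f\|^2=\infty .$$

This settles the scope of Remark 1 of CGS. The remark is correct for their kernel estimator. That estimator smooths variables $Z_j$ which, under (3), satisfy $\mathbb E(Z_j-\phi_j\mid\phi_j)=0$ and $\mathbb E(Z_j-\phi_j)^2\lesssim1/T$. By Taylor's formula and Minkowski's inequality, the extra bias at bandwidth $h$ has $L^2$-norm $O(T^{-1}h^{-5/2})$, as in their Proposition 5. By (i), the resulting rate is optimal up to a logarithmic factor. Letting $a\to0$ shows that the exponent in their condition $T\ge N^{5/2}$ cannot be lowered if all regularities are to be covered.

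The remark does not extend to their deconvolution results. For $T=N^2$, their Theorem 2 would give the rate $(N/\log N)^{-2a/(2a+1)}$. Part (ii) rules this out for every estimator when $a<1/6$, even with constants depending on $f$. The horizon $N^{2/(2a+1)}$ is ruled out for every $a>0$.

## 4. Model properties

**Proposition 2.** *Models I, II and III satisfy* (H1)–(H3), *with the noise levels given in Section 3.1.*

In Model I, moments of the noise level are comparable to moments of the diffusion coefficient along the path.

**Proposition 3.** *In Model I, let $p>0$ and $r=p\vee1$. Assume that $xb(x)+(r-\frac12)\sigma^2(x)\le C-\kappa x^2$ for some $C,\kappa>0$. Then, with constants independent of the law of $\phi_1$,*
$$\sup_{t\ge0}\mathbb E\,\sigma^{2p}(X_1(t))\asymp\mathbb E\,\rho^{2p}(\phi_1).$$

The additional assumption holds for every $p$ if $\sigma(x)=o(|x|)$. It holds with $p=1$ in the model of Corollary 3.

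## 5. Concluding remarks

When the precision of a path depends on its random effect, the observation time is governed by the noisiest fraction $N^{-1/2}$ of the population. In Models I and III, these subjects have large effects. Model II shows that the same phenomenon occurs with bounded effects.

For a model satisfying only (H1) and the moment condition of Corollary 1(ii), the horizon $T^*(N)\log N$ is sufficient. We gain the last factor $\log N$ through the forecast, which uses (H2), and we do not know whether it can be gained in every model. We have not studied discrete observations or tuned the constants in (6) for numerical use.

## 6. Proofs

The classical results (T1)–(T5) used below are stated in Section 6.9. Constants $c,C$ may change from line to line.

### 6.1. Proof of Theorem 1

Let $\mathcal H$ be the $\sigma$-field generated by all the $(\phi_j,\psi_j)$ and all the $W_j(t)$, $t\le T/2$. Apply (T1) to each subject separately on $[T/2,T]$. This gives independent Brownian motions $B_j$, independent of $\mathcal H$, such that
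$$A_j(v)=\phi_j+B_j(v)/v\qquad\text{for }v\le V_j^{(2)}.$$
We use this formula to define $A_j(v)$ for all $v>0$.

Fix $m\in\mathcal D$. Write $I=I_m$ and $\Lambda=(|I|\sum_jw_j^2)^{1/2}$. The variables $v_j,w_j,\Lambda$ are $\mathcal H$-measurable, $1\le w_j\le e^\ell$, and $\Lambda^2\ge N|I|$.

*Step 1: decomposition.* For $u\in I$, let $Z_j(u)=e^{iuA_j(v_j)+u^2/(2v_j)}$ if $j$ is retained, and $Z_j(u)=e^{iu\phi_j}$ otherwise. Call $j$ *light* if it is retained and $w_j\le\log N$. Let $Z_j^\circ(u)=Z_j(u)$ if $j$ is light, and $Z_j^\circ(u)=e^{iu\phi_j}$ otherwise.

Both variables have conditional mean $e^{iu\phi_j}$ given $\mathcal H$, and modulus at most $\sqrt{w_j}$. With $\xi_j=Z_j^\circ-f^*$ and $\zeta_j=Z_j-Z_j^\circ$, we get

$$N\|\Psi_m-f^*\|_I\le|I|^{1/2}\sum_{j\text{ not used}}w_j+\Big\|\sum_j\xi_j\Big\|_I+\Big\|\sum_j\zeta_j\Big\|_I . \tag{10}$$

*Step 2: the $\xi_j$.* These are i.i.d. and centred, with $\|\xi_j\|_I^2\le4|I|w_j^2$. Thus
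$$\Big\|\sum_j\xi_j\Big\|_I^2\le4\Lambda^2+\Xi,\qquad\Xi=\sum_{j\ne k}\mathrm{Re}\langle\xi_j,\xi_k\rangle_I .$$
By independence, $\mathbb E\,\Xi^2\le2N^2\|\Gamma\|_{I\times I}^2$, where $\Gamma(u,u')=\mathbb E\,\xi_1(u)\overline{\xi_1(u')}$.

Let $\theta=1/v_1$ if subject 1 is light, and $\theta=0$ otherwise. Then $0\le m^2\theta\le\log\log N$. Conditioning on $\mathcal H$ gives
$$\Gamma(u,u')=\mathbb E\big[e^{i(u-u')\phi_1}e^{uu'\theta}\big]-f^*(u)\overline{f^*(u')}.$$
Expand $e^{uu'\theta}$ in a power series. The function $t\mapsto\mathbb E[e^{it\phi_1}(m^2\theta)^n]$ is the Fourier transform of a function lying between $0$ and $(\log\log N)^nf$. Since $|uu'|\le m^2$, Plancherel's identity bounds the $L^2(I\times I)$-norm of the $n$-th term by
$$(2\pi|I|)^{1/2}\|f\|(\log\log N)^n/n!.$$
Since $|f^*|\le1$, the product term has norm $\|f^*\|_I^2\le(2\pi|I|)^{1/2}\|f\|$. Hence $\|\Gamma\|_{I\times I}^2\le8\pi|I|\,\|f\|^2\log^2N$, and

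$$\mathbb E\Big(\Big\|\sum_j\xi_j\Big\|_I-2\Lambda\Big)_+^2\le\mathbb E\frac{\Xi^2}{16\Lambda^2}\le\pi N\|f\|^2\log^2N. \tag{11}$$

*Step 3: the $\zeta_j$.* Given $\mathcal H$, these are independent and centred. They vanish unless $w_j>\log N$, so $\|\zeta_j\|_I^2\le4|I|w_j^2/\log N$.

Apply (T3) conditionally on $\mathcal H$, with $\varsigma^2=4\Lambda^2/\log N$. As $6\Lambda\ge\varsigma+2\varsigma\sqrt{\log N}$,

$$\mathbb E\Big[\Big(\Big\|\sum_j\zeta_j\Big\|_I-6\Lambda\Big)_+^2\,\Big|\,\mathcal H\Big]\le\int_0^\infty2x\,e^{-(x+2\varsigma\sqrt{\log N})^2/(2\varsigma^2)}dx\le\frac{2\varsigma^2}{N^2}\le C\sqrt N. \tag{12}$$

The last step uses $|I|\le N$ and $e^{2\ell}=e^2\sqrt N$. From (10)–(12),

$$\mathbb E\big(\|\Psi_m-f^*\|_I-\lambda_m\big)_+^2\le C(1+\|f\|^2)\frac{\log^2N}N. \tag{13}$$

*Step 4: shrinkage.* Let $\Pi$ be the projection onto the centred ball of radius $\lambda_m$ in $L^2(I)$. On $I$, we have $\hat f^*=\Psi_m-\Pi\Psi_m$. Both $\Pi$ and $\mathrm{id}-\Pi$ are 1-Lipschitz.

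Let $h=\Pi(\Psi_m-f^*)$. Replacing $\Psi_m$ by $f^*+h$ changes the estimate by at most $(\|\Psi_m-f^*\|_I-\lambda_m)_+$. After this replacement, the error is $\Pi h-\Pi(f^*+h)$. Therefore

$$\|\hat f^*-f^*\|_I\le\min(\|f^*\|_I,2\lambda_m)+(\|\Psi_m-f^*\|_I-\lambda_m)_+ . \tag{14}$$

Finally, $w_1\le\bar w(m)$ and $\mathbb E[w_1\mathbf 1_{\{1\text{ not used}\}}]\le d(m)$. By independence,
$$\mathbb E\lambda_m^2\le Cm\big(d(m)^2+N^{-1}\mathbb E\,\bar w(m)^2\big).$$
The expression in parentheses is nondecreasing in $m$.

Given $m_0\in\mathcal D$, bound the minimum in (14) by $2\lambda_m$ for $m\le m_0$, and by $\|f^*\|_{I_m}$ for $m>m_0$. Square, take expectations and sum over the $O(\log N)$ blocks. By (13), the bound $\sum_{m\in\mathcal D,\,m\le m_0}m\le2m_0$ and Plancherel's identity, the theorem follows. □

### 6.2. Proof of Corollary 1

On $\mathcal C(a,L)$, the integral in Theorem 1 is at most $Lm^{-2a}$, and the remainder is $O(N^{-2a/(2a+1)})$.

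In case (i), $V_1^{(2)}\ge cT$. If $cT\ge1$, take the largest $m\in\mathcal D$ with $m\le N^{1/(2a+1)}\wedge\sqrt{cT}$, so that $d(m)=0$. Otherwise take $m=1$.

In case (ii), let $\bar m=N^{1/(2a+1)}\wedge\mu(T)$. If $\bar m<2$, take $m=1$. Otherwise take $m\in\mathcal D$ with $\bar m/4<m\le\bar m/2$, so that $T/(4m^2)\ge Q(\bar m^{a+1/2})$. On $\{V_1^{(2)}<m^2\}$, the ratio $\sigma^2/b_1^2$ along the path exceeds $T/(4m^2)$ during at least half of $[T/2,T]$. Markov's inequality gives
$$\mathbb P(V_1^{(2)}<m^2)\le2M\bar m^{-a-1/2}.$$
Theorem 1 then bounds the risk by $C\bar m^{-2a}$. □

### 6.3. Proof of Theorem 2: upper bound

By (4), $Q$ grows at most polynomially. Hence there is $\varepsilon'>0$ such that, for large $N$ and $T\ge N^\varepsilon$,
$$\mu(T\log N)\ge N^{\varepsilon'}. \tag{15}$$
Set $\bar m=N^{1/(2a+1)}\wedge\mu(T\log N)$ and $y=\bar m^{a+1/2}$. Then
$$y\le\sqrt N,\qquad\log y\asymp\log N,\qquad\bar m^2Q(y)\le T\log N .$$

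Write $\rho=\rho(\phi_1,\psi_1)$ and $Y=\Phi(\rho^2)$. Let $E_0$ be the event (7), and let $E=E_0\cap\{Y\le y\}$. Then
$$\mathbb P(E^c)\le Ke^{-T/K}+M/y\lesssim1/y .$$

On $E_0$, the forecast (9) satisfies $S_1\le T/(K\rho^2)\le V_1^{(2)}$. On $E$, we have $T/\rho^2\ge\bar m^2/\log N\ge2K^2$ for large $N$, so $S_1\ge T/(2K^3\rho^2)$.

Let $0<\eta<1$, and take $m\in\mathcal D$ with $\eta\bar m/2<m\le\eta\bar m$. On $E$, the second part of (4) yields
$$\frac{m^2}{S_1}\le2K^3\eta^2\,\frac{Q(Y)}{Q(y)}\log N\le C\eta^2(1+\log Y).$$
Fix $\eta$ so that $C\eta^2\le1/2$. Since $Y\le\sqrt N$ on $E$, we have there $m^2/S_1\le\ell$ and $\bar w(m)^2\le e^3Y$. Consequently,
$$d(m)\le\mathbb P(E^c)+e^\ell\,\mathbb P(E_0^c)\lesssim\frac1y,\qquad
\frac{\mathbb E\,\bar w(m)^2}N\le\frac{e^3M+e^2\sqrt N\,\mathbb P(E^c)}N\lesssim\frac1{y^2}.$$
By Theorem 1, the risk is at most $C(m^{-2a}+my^{-2}+N^{-1}\log^3N)\lesssim\bar m^{-2a}$. □

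### 6.4. Proof of Theorem 2: lower bound

The next lemma compares a path having little information with a single Gaussian observation. Let $\gamma_z$ be the $\mathcal N(0,z)$ density, and let $\|\cdot\|_{\rm var}$ be the total variation norm of a signed measure. We drop the subject index.

**Lemma 1.** *Assume* (H1) *and fix $\psi$. Let $P_\varphi$ be the law of the path on $[0,T]$ with parameters $(\varphi,\psi)$. For $g\in L^1(\mathbb R)$ and $v>0$,*
$$\Big\|\int g(\varphi)P_\varphi\,d\varphi\Big\|_{\rm var}\le\|g\star\gamma_{1/v}\|_{L^1}+\int|g(\varphi)|\,P_\varphi(V(T)>v)\,d\varphi .$$

*Proof.* Under $P_0$, the process $U$ is a local martingale with bracket $V$. By (T1), $U(T)=B(V(T))$, where $V(T)$ is a stopping time. By (T4), the signed measure has density $\mathcal Z_{V(T)}$ with respect to $P_0$, where
$$\mathcal Z_t=\int g(\varphi)e^{\varphi B(t)-\varphi^2t/2}d\varphi .$$
Optional stopping for each $\varphi$ and Fubini's theorem show that $\mathcal Z_{V(T)\wedge v}$ is a conditional expectation of $\mathcal Z_v$. The variation on $\{V(T)\le v\}$ is therefore at most
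$$\mathbb E_0|\mathcal Z_v|=\int\Big|\int g(\varphi)\gamma_v(x-\varphi v)d\varphi\Big|dx=\|g\star\gamma_{1/v}\|_{L^1}.$$
On $\{V(T)>v\}$, use the triangle inequality. □

*Step 1: two laws in $\mathcal F$.* Set
$$m=\sqrt{32K}\,\mu(T\log N),\qquad R^2=Q(m^{a+1/2}),\qquad\alpha=\eta\,m^{-a-1/2},$$
where $\eta>0$ is a small constant. By (15), $m\ge N^{\varepsilon'}$ and $R\to\infty$, uniformly in $T\ge N^\varepsilon$.

Let $q(x)=1/(\pi(1+x^2))$. Choose a nonzero, real, odd Schwartz function $G$ such that $|G|\le q$ and $G^*$ is supported in $\{1\le|u|\le2\}$. Choose an even $C^\infty$ function $0\le\chi\le1$, supported in $[-\frac12,\frac12]$ and equal to 1 on $[-\frac14,\frac14]$. Define $k$ and $g$ by
$$k(x_R+x)=m\,q(mx)\chi(x),\qquad g(x_R+x)=m\,G(mx)\chi(x).$$
Then $|g|\le k$, $\int g=0$, $\int k\le1$ and $\|g\|^2\asymp m$. Multiplication by $\chi$ is bounded for $\|\cdot\|_{(a)}$, so $\|k\|_{(a)}+\|g\|_{(a)}\le Cm^{a+1/2}$.

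Consider the probability laws
$$\nu^\pm=\Big(1-\alpha\int k\Big)f_0(\varphi)d\varphi\otimes\delta_{\psi^0}+\alpha\,(k\pm g)(\varphi)d\varphi\otimes\delta_{\psi^R}.$$
Their first marginals satisfy $\|f^\pm\|_{(a)}\le\|f_0\|_{(a)}+C\eta$. By (H3), the second component contributes at most $\alpha\Phi(R^2)=\eta$ to $\mathbb E\,\Phi(\rho^2)$. By (8), both laws belong to $\mathcal F$ when $\eta$ is small. Moreover,

$$\|f^+-f^-\|^2=4\alpha^2\|g\|^2\asymp\mu(T\log N)^{-2a}. \tag{16}$$

*Step 2: the two laws cannot be distinguished.* Let $v=K(1+4T/R^2)$. For large $N$, we have $v<T$. Thus (H2) and (H3) give $P_\varphi(V(T)>v)\le Ke^{-T/K}$ for $\psi=\psi^R$ and all $\varphi$ in the support of $g$.

By (5), $m^2R^2\ge32KT\log N$. Hence, for large $N$,
$$v\le K+\frac{m^2}{8\log N}\le\frac{m^2}{4\log N}.$$
Put $z=m^2/v\ge4\log N$. Removing the cutoff $\chi$ and rescaling gives
$$\|g\star\gamma_{1/v}\|_{L^1}\le\|G\star\gamma_z\|_{L^1}+\int_{|x|>m/4}|G(x)|dx .$$
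The last integral is $o(1/N)$, since $G$ is a Schwartz function and $m\ge N^{\varepsilon'}$.

For a Schwartz function $F$, the Cauchy–Schwarz inequality gives $\|F\|_{L^1}\le C(\|F^*\|+\|(F^*)'\|)$. Applied to $F^*(u)=G^*(u)e^{-zu^2/2}$, this yields
$$\|G\star\gamma_z\|_{L^1}\le C(1+z)e^{-z/2}=o(1/N).$$

Let $P^\pm$ be the law of one path under $\nu^\pm$. Since $P^+-P^-=2\alpha\int g(\varphi)P_\varphi d\varphi$, Lemma 1 shows that

$$N\|P^+-P^-\|_{\rm var}\to0,\quad\text{uniformly in }T\ge N^\varepsilon. \tag{17}$$

For large $N$, the two error probabilities of any test based on $N$ paths therefore sum to at least $1/2$. Under one of the two laws, any estimator has error at least $\|f^+-f^-\|/2$ with probability at least $1/4$. By (16), $\mathcal R_{N,T}\gtrsim\mu(T\log N)^{-2a}$.

*Step 3: the direct rate.* Take $\psi_j=\psi^0$. The paths are then generated from the $\phi_j$ by a Markov kernel that does not depend on $f$. It suffices to prove the bound when the $\phi_j$ are observed, which is classical.

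Let $n=\lceil N^{1/(2a+1)}\rceil$, and let $h\ne0$ be a smooth function supported in $(0,1)$ with zero integral. Consider
$$f_0(x)+\eta n^{-a}\sum_{n/4\le i\le n/2}\omega_ih(nx-i),\qquad\omega_i\in\{0,1\}.$$
The perturbation has $\|\cdot\|_{(r)}$-norm $O(\eta n^{r-a})$ for each integer $r\ge0$. By Hölder's inequality, its $\|\cdot\|_{(a)}$-norm is $O(\eta)$. For small $\eta$, these densities thus give laws in $\mathcal F$.

Changing one $\omega_i$ gives a squared $L^2$-distance and a $\chi^2$-divergence of order $\eta^2n^{-2a-1}\asymp\eta^2/N$. Assouad's lemma (Tsybakov, 2009, Section 2.7) yields $\mathcal R_{N,T}\gtrsim n^{-2a}$.

In Model II we may take $x_R=1/2$, so all the densities used are supported in $[0,1]$. □

### 6.5. Proof of Proposition 1

Let $\nu_N^\pm$ be the laws of Section 6.4 for $T=T(N)$, and let $\Delta_N=\|f_N^+-f_N^-\|$. Choose large $N_1<N_2<\cdots$ with $\delta_{N_k}\le8^{-k}$. For a sequence of signs $\omega$, set
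$$\nu_\omega=\sum_{k\ge1}2^{-k}\nu_{N_k}^{\omega_k}.$$
This law belongs to $\mathcal F$ by convexity. Let $f_\omega$ be its first marginal, and put
$$p_k(\omega)=\mathbb P_{\nu_\omega}\big(\|\tilde f_{N_k}-f_\omega\|\ge2^{-k-1}\Delta_{N_k}\big).$$

Changing $\omega_k$ moves $f_\omega$ by $2^{-k}\Delta_{N_k}$. It changes the law of one path on $[0,T(N_k)]$ by $\pm2^{-k}(P^+-P^-)$. By (17), the two corresponding values of $p_k$ sum to at least $1/2$.

For independent uniform signs, $p_k$ therefore has mean at least $1/4$. By the reverse Fatou lemma, some $\omega$ satisfies $\limsup_kp_k(\omega)\ge1/4$. For this $\omega$, (16) shows that the normalised risk at $N_k$ exceeds $c2^k$ infinitely often. □

### 6.6. Proofs of Corollaries 2 and 3

The function $F(m)=m^2Q(m^{a+1/2})$ satisfies $4F(m)\le F(2m)\le CF(m)$ and $F(N^{1/(2a+1)})=T^*(N)\log N$. Hence $\mu(T\log N)\gtrsim N^{1/(2a+1)}$ if and only if $T\gtrsim T^*(N)$.

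Take $\varepsilon=1/(2a+1)$, so that $N^\varepsilon=o(T^*(N))$. Theorem 2 gives sufficiency. If $T/T^*\to0$ along a subsequence, apply Theorem 2 with $T\vee N^\varepsilon$ in place of $T$, which can only decrease the risk. This proves Corollary 2.

In Corollary 3, we have $s(x)=1+x$ and $xb(x)+\sigma^2(x)/2=(1-x^2)/2$. By Proposition 3, $\mathcal G$ lies between two classes $\mathcal F$ with $\Phi(x)=x$, both satisfying (8). For this $\Phi$, we have $\mu(t)=t^{2/(2a+5)}$.

Part (i) follows from Theorem 2 and Corollary 2. Part (ii) follows from Proposition 1 with
$$\delta_N=(N/\log N)^{-2a/(2a+1)}(N^\gamma\log N)^{4a/(2a+5)}\to0. \qquad\square$$

### 6.7. Proof of Proposition 2

Assumption (H1) is immediate. We work with fixed parameters and $T\ge1$, and all constants are independent of both. Let $J=[t_0,t_0+T/2]$ be either half of $[0,T]$.

**Model I.** By concavity,
$$s(tx)\le(t\vee1)s(x),\qquad s(tx)\ge(t\wedge1)s(x),\qquad s(1+x)\le Cs(x). \tag{18}$$
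For (H3), choose $x\ge2$ with $s(x)=R$ and use the interval $[x-1,x]$. We now prove (H2), writing $\mathcal L$ for the generator.

*Lower bound on the information.* Let $y=1+|\varphi|$ and $h(x)=\log(1+x^2/y^2)$. Then $|\sigma h'|\le C$ and
$$\mathcal Lh(x)=\frac{2x(\varphi+b(x))}{y^2+x^2}+\sigma^2(x)\frac{y^2-x^2}{(y^2+x^2)^2}.$$
This is bounded above by a constant. It is at most $-\kappa$ for $|x|\ge Dy$, if $D$ is a large constant. For a small constant $\theta>0$, it follows that
$$\mathcal Le^{\theta h}\le\theta e^{\theta h}\big(-\kappa/2+C_1\mathbf 1_{\{|x|\le Dy\}}\big). \tag{19}$$
Since $h$ is bounded by a constant on $\{|x|\le Dy\}$, (T5) gives $\sup_t\mathbb Ee^{\theta h(X(t))}\le C$.

Let $O(t)=\int_{t_0}^t\mathbf 1_{\{|X(u)|\le Dy\}}du$. By (19), the process
$$\exp\big\{\theta\big[h(X(t))+\kappa(t-t_0)/2-C_1O(t)\big]\big\},\qquad t\ge t_0,$$
is a supermartingale. As $h\ge0$, Markov's inequality yields
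$$\mathbb P\big(O(t_0+T/2)\le\kappa T/(8C_1)\big)\le Ce^{-\theta\kappa T/8}.$$
By (18), $\sigma(x)\le C\rho$ for $|x|\le Dy$. So the information on $J$ is at least $cT/\rho^2$, with probability at least $1-Ce^{-cT}$.

*Upper bound on the information.* For bounded $\varphi$, the first inequality in (7) is trivial. By the symmetry $x\mapsto-x$, it remains to treat large positive $\varphi$.

The assumptions on $b$ give $b(x)\ge-C(1+x_+)$. Hence there is $c_1\in(0,1)$ such that, for large $\varphi$, we have $\varphi+b(x)\ge\varphi/2$ whenever $x\le2c_1\varphi$. Let $\chi$ be equal to 1 on $(-\infty,c_1\varphi]$, equal to 0 on $[2c_1\varphi,\infty)$, and affine in between. Set
$$H(x)=\int_x^\infty\frac{\chi(u)}{\sigma^2(u)}du,\qquad V^\circ=\int_0^T\frac\chi{\sigma^2}(X(t))dt .$$
Then $H\ge0$, $H(x_0)\le C\varphi$, and $H'$ is locally Lipschitz. Almost everywhere,
$$\frac12\sigma^2H''=-\frac{\chi'}2+\frac{\chi\sigma'}\sigma\le\frac C\varphi+\frac\varphi8\frac\chi{\sigma^2}.$$
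Itô's formula applies to $H$, by the Itô–Tanaka and occupation time formulas. It gives
$$0\le H(X(T))\le C\varphi-\frac{3\varphi}8V^\circ+\frac{CT}\varphi+\mathcal M(T),$$
where $\mathcal M=-\int(\chi/\sigma)(X)dW$ satisfies $\langle\mathcal M\rangle_T\le V^\circ$.

By (T2), $\mathcal M(T)\le\varphi V^\circ/8+4T/\varphi$ with probability at least $1-e^{-T}$. On this event, $V^\circ\le C(1+T/\varphi^2)$. By (18), we also have $\rho\le C\varphi$ and
$$V(T)-V^\circ\le T\sup_{x\ge c_1\varphi}\sigma^{-2}(x)\le CT/\rho^2 .$$
This proves (H2).

**Model II.** Here $V(t)=t/\psi^2$, so (H2) holds with $K=2$. For (H3), take $\psi^0=1$, $\psi^R=R$ and $x_R=1/2$.

**Model III.** For (H3), use the interval $[1-R^2,2-R^2]$. Here $V(T)=\int_0^TX^2(t)dt$.

The first inequality in (7) is trivial for $\varphi\ge-1$. For $\varphi<-1$, Itô's formula gives
$$2|\varphi|V(T)\le x_0^2+T+2\int_0^TX\,dW .$$
By (T2), the stochastic integral is at most $|\varphi|V(T)/2+T/|\varphi|$ with probability at least $1-e^{-T}$. On this event, $V(T)\le(x_0^2+3T)/|\varphi|\le CT/\rho^2$.

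For the second inequality, let $\delta=1/(8\rho^2)$ and $n=\lfloor T/(2\delta)\rfloor-1\ge T/(4\delta)$. Given the past at time $t$, the variable $X(t+\delta)$ is Gaussian with variance at least $\delta/2$. The conditional mean of $e^{-X^2(t+\delta)/\delta}$ is therefore at most $2^{-1/2}$. By Jensen's inequality and successive conditioning,
$$\mathbb E\exp\Big(-\frac1{\delta^2}\int_JX^2\Big)\le\frac1\delta\int_0^\delta\mathbb E\exp\Big(-\frac1\delta\sum_{k=1}^nX^2(t_0+u+k\delta)\Big)du\le2^{-n/2}\le e^{-T/(12\delta)}.$$
Hence $\mathbb P(\int_JX^2\le T\delta/24)\le e^{-T/(24\delta)}\le e^{-T/3}$, and (H2) follows. □

### 6.8. Proof of Proposition 3

Let $y=1+|\varphi|$ and $F(x)=(1+x^2)^r$. The assumption gives
$$\mathcal LF\le r(1+x^2)^{r-1}\big[2x(\varphi+b(x))+(2r-1)\sigma^2(x)\big]\le Cy^{2r}-cF .$$
By (T5), $\sup_t\mathbb E[F(X(t))\mid\phi=\varphi]\le Cy^{2r}$. By (18), $\sigma(x)\le C\rho\,(1+|x|/y)$. Thus $\mathbb E[\sigma^{2p}(X(t))\mid\phi]\le C\rho^{2p}$, which proves the upper bound.

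Conversely, Jensen's inequality gives
$$(T/V(T))^p\le\frac1T\int_0^T\sigma^{2p}(X(t))dt .$$
Since $\sigma$ is bounded below, $V(T)\le C(V(T)\wedge T)$. Hence (H2) implies
$$\liminf_{T\to\infty}\mathbb E[(T/V(T))^p\mid\phi]\ge c\rho^{2p}.$$
Fatou's lemma concludes the proof. □

### 6.9. Classical tools

In (T1) and (T2), $\mathcal M$ is a continuous local martingale on $[t_0,T]$ with $\mathcal M(t_0)=0$.

**(T1) Time change.** On an enlarged space, $\mathcal M(t)=B(\langle\mathcal M\rangle_t)$. Here $B$ is a Brownian motion for a filtration whose initial $\sigma$-field contains the past at time $t_0$, and $\langle\mathcal M\rangle_T$ is a stopping time of this filtration. This is Theorem V.1.6 of Revuz and Yor (1999), applied after continuing $\mathcal M$ beyond $T$ by an independent Brownian motion.

**(T2) Exponential inequality.** For $\lambda,z>0$,
$$\mathbb P\big(\mathcal M(T)>\lambda\langle\mathcal M\rangle_T/2+z/\lambda\big)\le e^{-z}.$$
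This is Markov's inequality for the exponential supermartingale.

**(T3) Bounded differences.** Let $\zeta_j$ be independent centred variables in a separable Hilbert space, with $\|\zeta_j\|\le c_j$ and $\sum c_j^2\le\varsigma^2$. Then, for $x>0$,
$$\mathbb P\Big(\Big\|\sum\zeta_j\Big\|\ge\varsigma+x\Big)\le e^{-x^2/(2\varsigma^2)}.$$
This follows from $\mathbb E\|\sum\zeta_j\|\le\varsigma$ and the inequality of McDiarmid (1989).

**(T4) Likelihood.** Under (H1), $V(T)$ is almost surely finite for all parameter values. For fixed $\psi$, the laws $P_\varphi$ are then equivalent, with $dP_\varphi/dP_0=\exp(\varphi U(T)-\varphi^2V(T)/2)$ (Liptser and Shiryaev, 2001, Chapter 7).

**(T5) Drift condition.** If $F\ge0$ is $C^2$ and $\mathcal LF\le C-cF$ with $C,c>0$, then $\sup_t\mathbb EF(X(t))\le F(x_0)+C/c$. This follows from Itô's formula for $e^{ct}F(X(t))$, localisation and Fatou's lemma.
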